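# Trading counterexamples for circuit size on random instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the counterexample model of optimization on random instances. Suppose that an instance has $m$ independent coordinates, and that after one coordinate changes, any solution can be efficiently repaired at a loss of at most 1. Sparse random constraint satisfaction and independent set problems are of this kind. We prove, with no complexity assumption, that a student who uses $t=o(m)$ counterexamples can be replaced by a circuit that uses none. For fixed $\epsilon,\gamma>0$, the circuit loses $\epsilon m$ in value and $\gamma$ in success probability, and its size is $2^{O(t)}$ times a polynomial in the sizes of the student and the problem. So if such a problem is exponentially hard to approximate, it requires $\Omega(m)$ counterexamples, even from randomized students of small exponential size. We also prove that polynomial time students need $(1-o(1))\log_2 n$ counterexamples to find a maximum clique of $G(n,1/2)$ if and only if Karp's problem of beating the greedy algorithm by a constant factor is hard.

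## 1 Introduction

For many optimization problems on random inputs, all known efficient algorithms stall at a value well below the optimum. One would like to know what kind of obstacle this is. It might be a single barrier, so that an algorithm which is shown a few solutions beyond it can finish alone. Or each further improvement might be a new problem.

The counterexample model of Krajíček, Pudlák and Sgall [KPS90] makes this question precise. A student of limited power proposes solutions, and a teacher of unlimited power answers each non-optimal proposal with a better solution. The student can always follow the *trivial strategy* of repeating what she was last shown. Ranjan, Chari and Rohatgi [RCR90] proved that for $MAXCLIQUE$ and related problems this strategy is nearly optimal in the worst case, unless $PH$ collapses. Ježil and Tsintsilidas [JT26] recently extended bounds of this type to games with parallel queries, which arise in bounded arithmetic [KPT91]. These proofs assemble an instance from many small hard instances, whose solutions the teacher releases one at a time. The bounds in [CT06, Kra12] start from cryptographic hardness, but they too concern specially built instances. A random formula or graph comes with no such decomposition, and we know of no earlier bound for these distributions.

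Section 2 fixes the model. Section 3 contains the main result (Theorem 2). It applies to any problem with $m$ independent input coordinates whose solutions can be repaired at unit loss when a coordinate changes. It shows that $t=o(m)$ counterexamples can be removed at the price of a factor $2^{O(t)}$, a polynomial overhead in circuit size, and small losses in value and success probability. Thus a counterexample, although it is an entire solution, costs only a constant factor to replace. The proof rests on Lemma 1, in which the student is taught with her own answers on neighbouring instances.

Section 4 derives lower bounds. For students of small exponential size, a linear lower bound on the number of counterexamples is *equivalent* to exponential hardness of approximation without a teacher. For random linear equations it follows from the exponential hardness of decoding random linear codes. A separate argument treats cliques in $G(n,1/2)$. There, assuming only that Karp's problem is hard for polynomial time, we determine the number of counterexamples up to a factor $1+o(1)$. Section 5 extends the main result and the linear bounds to students whose coins need only succeed with exponentially small probability.

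## 2 Preliminaries

We adapt the definitions of [KPS90, RCR90] to random inputs. Logarithms are to base 2, and $u_+=\max(u,0)$. The size of a circuit includes its input wires.

**Definition 1** *A* random optimization problem *has instances $g=(g_1,\dots,g_m)$ whose coordinates are independent random variables, each with finitely many values. Every instance has a nonempty set of* feasible solutions*, which are bit strings of a fixed length. A feasible $x$ has an integer value $\sigma(g,x)$, and the largest value is $\mathrm{opt}(g)$.*

**Definition 2** *Two instances are* neighbours *if they differ in at most one coordinate. The problem has* sensitivity $\delta$ *if there is a* repair map $\rho$ *with the following property. Whenever $g,g'$ are neighbours and $x$ is feasible for $g'$, the string $\rho(g',g,x)$ is feasible for $g$ and*
$$\sigma(g,\rho(g',g,x))\ \ge\ \sigma(g',x)-\delta .$$
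*A* target *is a real function $V$ on instances with $|V(g)-V(g')|\le\delta$ for all neighbours. The problem has* size *at most $s$ if feasibility, $\sigma$ and $\rho$ have circuits of size at most $s$.*

Every constant is a target, and so is $\mathrm{opt}$. No bound on the complexity of a target is required.

**Example:** In a random constraint satisfaction problem the coordinates are $m$ independent constraints, and $\sigma$ counts those satisfied. The sensitivity is 1, and $\rho$ leaves the assignment unchanged. This covers random $MAX\text{-}k\text{-}SAT$ and $MAXCUT$. It also covers $MAXLIN$, in which each constraint is a uniformly random linear equation over $GF(2)$.

**Example:** In random $MAXINDSET$ the coordinates are $m$ independent random edges on $n=\Theta(m)$ vertices. If a new edge falls inside the independent set, $\rho$ deletes one endpoint. So the sensitivity is 1. The same holds for $MINCOVER$, with $\sigma$ the number of vertices outside the cover.

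### 2.1 Students and teachers

A *student with $t$ counterexamples* is a circuit $S$ that maps an instance and a list of at most $t$ solutions to a feasible solution. She first proposes $z_0=S(g)$. If $z_{j-1}$ is not optimal and $j\le t$, the teacher chooses any feasible $y_j$ with $\sigma(g,y_j)>\sigma(g,z_{j-1})$. The student then proposes $z_j=S(g,y_1,\dots,y_j)$.

**Definition 3** *$S$* reaches $V$ on $g$ *if, against every teacher, one of her proposals has value at least $V(g)$.*

A polynomial time student with polynomially many counterexamples gives such a circuit of polynomial size. In the examples above, the trivial strategy reaches $\mathrm{opt}$ with $O(m)$ counterexamples. For worst-case instances, [RCR90] proves the following.

**Theorem 1** *If $PH$ does not collapse, then for every $\epsilon>0$, a polynomial time student for $MAXCLIQUE$, $MAXINDSET$ or $MINCOVER$ needs more than $n^{1-\epsilon}$ counterexamples on infinitely many $n$-vertex graphs. This holds also for probabilistic students with inverse polynomial success probability.*

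## 3 The Cost of Removing the Teacher

Consider a problem with $L$ coordinates. Say that a procedure is at *stage $i$* if it may ask for optimal solutions, but only to instances that do not depend on the first $i$ coordinates of its input. At stage 0 it can simply ask for the answer. At stage $L$ all answers can be stored in advance, so the procedure is an ordinary circuit.

There are two ways to improve a sequence of such procedures. First, stage $i$ can resample coordinate $i$, call stage $i-1$, and repair the result. This suggests that consecutive stages need not differ by much more than $\delta$. Second, the outputs of stages $L,L-1,\dots,0$ can be offered to the student in this order. Her proposal changes at most $t$ times before it reaches the target. If both properties held at once, stage $L$ would be within about $t\delta$ of the target.

The first property compares two instances, while the second concerns one. The proof joins them by a symmetry argument, and shows that $O(L)$ alternations of the two operations suffice. Exchanging a coordinate with an independent copy is familiar from the Efron–Stein inequality [ES81]. Chains of resampled instances are also used in lower bounds against local algorithms [CGPR19]. Here the student is not assumed to be local or stable in any way.

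**Lemma 1** *Consider a problem with $L$ coordinates and sensitivity $\delta$, a target $V$, and a student $S$ with $t$ counterexamples. Let the problem and $S$ have size at most $s$, and let $\mathcal G$ be the set of instances on which $S$ reaches $V$. For every $w>0$ and every integer $R\ge1$ there is a circuit $C$ of size $6^R\,\mathrm{poly}(s)$ that outputs feasible solutions and satisfies*
$$\Pr_g\big[\,g\in\mathcal G\ \text{ and }\ \sigma(g,C(g))\le V(g)-w\,\big]\ \le\ \frac{4t\delta}{w}+\frac LR .$$

**Proof:** We use the randomized procedures of Fig. 1, defined for rounds $r\ge0$ and stages $0\le i\le L$. All resamplings are independent. Note that the tree of recursive calls has the same shape for every input.

```
Solve(r, i, g):
    if i = 0 then return an optimal solution of g     /* a query */
    if r = 0 then return S(g)
    g' ← g with coordinate i resampled
    x  ← Play(r-1, i, g)
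    x' ← Play(r-1, i-1, g')
    return the better, for g, of x and ρ(g', g, x')

Play(r, i, g):
    Y ← empty list;  z ← S(g)
    for j = L downto i do
        y ← Solve(r, j, g)
        if σ(g, y) > σ(g, z) then
            append y to Y;  z ← y
            if |Y| ≤ t then z ← the better of y and S(g, Y)
    return z
```

Figure 1: Teaching the student with her own answers

*Deficits.* Define the deficit of a feasible solution by
$$\Delta(g,x)=\min\big(w,\ (V(g)-\sigma(g,x))_+\big).$$
For neighbours $g,g'$, the repair loses at most $\delta$ and the target moves by at most $\delta$. Hence
$$\Delta(g,\rho(g',g,x'))\ \le\ \Delta(g',x')+2\delta. \tag{1}$$
Let $a(r,i)$ and $b(r,i)$ be the expected deficits of the outputs of $Solve(r,i,g)$ and $Play(r,i,g)$, over a random $g$ and the coins. The last iteration of $Play(r,i,g)$ leaves $z$ at least as good as the output of $Solve(r,i,g)$. So
$$b(r,i)\le a(r,i). \tag{2}$$

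*The effect of the student.* Fix $r$. In a run of $Play(r,0,g)$, let $P_j$ be the deficit of $z$ after iteration $j$. Stopping there gives a run of $Play(r,j,g)$, so $E[P_j]=b(r,j)$. Put $d_i=P_i-P_{i-1}\ge0$ for $1\le i\le L$.

Suppose $g\in\mathcal G$. Then $V(g)\le \mathrm{opt}(g)$, so $P_0=0$. At all times $z$ is at least as good as every proposal that $S$ has made. The first $t$ entries of $Y$ are therefore legal counterexamples, and once $Y$ has $t$ entries the deficit is 0. The deficit changes only when $Y$ grows, so at most $t$ of the $d_i$ are nonzero. Their sum is $P_L$, which gives
$$\sum_{i=1}^L (d_i-4\delta)_+\ \ge\ P_L-4t\delta\qquad\text{for } g\in\mathcal G. \tag{3}$$

*The effect of resampling.* Fix $i\ge1$ and consider $Solve(r+1,i,g)$. For the analysis, continue both of its calls to $Play$ down to stage 0. Let $P=(P_j)$ be the deficits in the run on $g$, and $P'=(P'_j)$ those in the run on $g'$. Define $d_i$ and $d_i'$ from them as above. By (1), the output has deficit at most $\min(P_i,\,P'_{i-1}+2\delta)$. Thus
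$$b(r,i)-a(r+1,i)\ \ge\ E\,(P_i-P'_{i-1}-2\delta)_+ .$$
The pairs $(g,g')$ and $(g',g)$ have the same distribution. The two continued runs are runs of the same procedure with independent coins. So $(P,P')$ and $(P',P)$ have the same distribution, and
$$
\begin{aligned}
b(r,i)-a(r+1,i)\ &\ge\ \tfrac12\,E\big[(P_i-P'_{i-1}-2\delta)_+ + (P'_i-P_{i-1}-2\delta)_+\big]\\
&\ge\ \tfrac12\,E\,(d_i+d'_i-4\delta)_+\\
&\ge\ E\,(d_i-4\delta)_+ .
\end{aligned}\tag{4}
$$
The second line uses $u_++v_+\ge(u+v)_+$. The third uses $(u+v-c)_+\ge(u-c)_++(v-c)_+$, which holds for $u,v,c\ge0$.

*A good round exists.* Let $\Psi_r=\sum_{i=1}^L a(r,i)$, so that $0\le\Psi_r\le Lw$. Let $f_r$ be the probability that $g\in\mathcal G$ and the output of $Play(r,L,g)$ has deficit $w$. Summing (4) over $i$, and using (2) and (3), we get
$$\Psi_r-\Psi_{r+1}\ \ge\ E\sum_{i=1}^L(d_i-4\delta)_+\ \ge\ wf_r-4t\delta .$$
Now sum over $0\le r<R$. For some such $r$ we have $f_r\le 4t\delta/w+L/R$. Fix this $r$, and fix the coins of $Play(r,L,\cdot)$ so that the same bound holds over $g$ alone.

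*Removing the queries.* We claim that, with the coins fixed, the instances queried during $Solve(r,i,g)$ or $Play(r,i,g)$ do not depend on $g_1,\dots,g_i$. This is vacuous for $i=0$. For $i\ge1$ it follows by induction on $r$:

- $Solve(0,i,g)$ makes no query.
- $Play(r,i,g)$ calls $Solve(r,j,g)$ only with $j\ge i$.
- $Solve(r+1,i,g)$ calls $Play(r,i,g)$ and $Play(r,i-1,g')$. The queries of the second call depend only on $g'_i,g_{i+1},\dots,g_L$, and $g_i'$ is one of the fixed coins.

So the queries of $Play(r,L,g)$ do not depend on $g$ at all. We wire their answers into the circuit $C$.

*Size.* Let $c(r,i)$ count the invocations of $Solve$ in a run of $Solve(r,i,\cdot)$, including the first. We show that $c(r,i)\le6^r2^{L-i}$. If $r=0$ or $i=0$, then $c(r,i)=1$. Otherwise, by induction,
$$c(r,i)\ \le\ 1+6^{r-1}\big(2^{L-i+1}-1\big)+6^{r-1}\big(2^{L-i+2}-1\big)\ \le\ 6^r2^{L-i}.$$
Hence $Play(r,L,\cdot)$ invokes $Solve$ at most $6^R$ times. Each invocation accounts for $\mathrm{poly}(s)$ gates. ∎

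The only advice in $C$ is a table of solved instances, chosen before the input is seen, together with the coins that generated them. To obtain the main theorem we group the coordinates into $O(t)$ blocks.

**Theorem 2** *Consider a problem with $m$ coordinates and sensitivity 1, and a target $V$. Let $0<\epsilon,\gamma\le1$ and $1\le t\le\epsilon\gamma m/8$. Let $S$ be a student with $t$ counterexamples that reaches $V$ on a set $\mathcal G$ of instances. If the problem and $S$ have size at most $s$, then there is a circuit $C$ of size*
$$2^{O(t/(\epsilon\gamma^2))}\,\mathrm{poly}(s)$$
*that outputs feasible solutions and satisfies*
$$\Pr_g\big[\,g\in\mathcal G\ \text{ and }\ \sigma(g,C(g))\le V(g)-\epsilon m\,\big]\le\gamma .$$
*The implied constant and the polynomial are absolute.*

**Proof:** Let $d=\lfloor\epsilon\gamma m/(8t)\rfloor$, so $d\ge\epsilon\gamma m/(16t)$. Divide the coordinates into $L=\lceil m/d\rceil\le17t/(\epsilon\gamma)$ blocks of at most $d$ coordinates, and regard each block as one coordinate. The blocks are independent. Applying $\rho$ once for each coordinate in a block shows that the new problem has sensitivity $d$ and size $\mathrm{poly}(s)$. Also, $V$ is a target for it.

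Apply Lemma 1 with $w=\epsilon m$ and $R=\lceil2L/\gamma\rceil\le35t/(\epsilon\gamma^2)$. Both $4td/w$ and $L/R$ are at most $\gamma/2$. ∎

**Corollary 1** *Consider a family of problems with $m$ coordinates, sensitivity 1 and size $\mathrm{poly}(m)$. Suppose that a student reaches a target $V$ with probability $1-o(1)$.*

1. *If she has size $2^{o(m)}$ and uses $o(m)$ counterexamples, then circuits of size $2^{o(m)}$ attain $V-o(m)$ with probability $1-o(1)$.*
2. *If she has polynomial size and uses $O(\log m)$ counterexamples, then for every fixed $\epsilon>0$ and all large $m$, polynomial size circuits attain $V-\epsilon m$ with probability at least $1-\epsilon$.*

**Proof:** We may assume $t\ge1$. For the first part take $\epsilon=\gamma=(t/m)^{1/4}$ in Theorem 2. For the second take $\gamma=\epsilon/2$. ∎

Lemma 1 also applies to dense models, with a weaker exponent. Fix $p\ge2$. The *$p$-spin problem* has an independent uniform sign $g_I$ for each of the $M=\binom np$ sets $I$ of $p$ variables. The value of $x\in\{\pm1\}^n$ is $\sum_I g_I\prod_{i\in I}x_i$, and the optimum is typically of order $\sqrt{nM}$.

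**Corollary 2** *Fix $p$ and $0<\epsilon,\gamma\le 1$, and let $n$ be large. Suppose that a student of size $s$ with $1\le t\le\sqrt n$ counterexamples reaches the optimum of the $p$-spin problem on a set $\mathcal G$. Then a circuit of size $2^{O(t^2)}\mathrm{poly}(s,n)$ comes within $\epsilon\sqrt{nM}$ of the optimum with probability at least $\Pr[\mathcal G]-\gamma$.*

**Proof:** Divide the signs into $L=\lceil(70t/(\epsilon\gamma))^2\rceil\le M$ blocks of at most $B=\lceil M/L\rceil\le 2M/L$ signs. Call a block *typical* if, for every $x$, its contribution to the value has absolute value at most $2\sqrt{nB}$. By Hoeffding's inequality, a block fails to be typical with probability at most $2^{n+1}e^{-2n}\le2^{-n}$.

Condition each block on being typical. The blocks remain independent, and the distribution moves by at most $L2^{-n}\le\gamma/3$ in statistical distance. With the blocks as coordinates, the sensitivity is now $\delta=4\sqrt{nB}$. For $w=\epsilon\sqrt{nM}$ we have $4t\delta/w\le23t/(\epsilon\sqrt L)\le\gamma/3$. Apply Lemma 1 with $R=\lceil3L/\gamma\rceil$. ∎

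## 4 Lower Bounds on Random Instances

Theorem 2 turns hardness without a teacher into a lower bound on the number of counterexamples. For students of small exponential size, the hardness assumption is also necessary. Circuits for an optimization problem are understood to output feasible solutions.

**Theorem 3** *For a family of problems with $m$ coordinates, sensitivity 1 and size $\mathrm{poly}(m)$, the following are equivalent.*

*(a) There is $c>0$ such that, for all large $m$, every circuit of size at most $2^{cm}$ misses the optimum by $cm$ or more with probability at least $c$.*

*(b) There is $c>0$ such that, for all large $m$, every student of size at most $2^{cm}$ with $\lfloor cm\rfloor$ counterexamples fails to reach the optimum on a set of instances of probability at least $c$.*

**Proof:** Let (a) hold with constant $c\le1$. Put $\epsilon=c$ and $\gamma=c/2$. Choose $0<c'\le\epsilon\gamma/8$ so small that, for large $m$, Theorem 2 with $t=\lfloor c'm\rfloor$ and $s=2^{c'm}$ gives a circuit of size at most $2^{cm}$. Suppose that a student with these parameters failed with probability less than $c'$. The circuit would then miss the optimum by $cm$ or more with probability less than $c'+\gamma\le c$, contrary to (a). So (b) holds with $c'$.

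Conversely, let (b) hold with constant $c$, and suppose that (a) fails with $c/2$. For infinitely many $m$, some circuit of size at most $2^{cm/2}$ is then less than $cm/2$ from the optimum, except with probability less than $c/2$. A student who proposes its output and then follows the trivial strategy contradicts (b). ∎

Thus, for each example of Section 2, condition (a) makes the trivial strategy optimal up to a constant factor. For random $MAXINDSET$ of large constant degree, and for random $k$-$SAT$ with large $k$ near the satisfiability threshold, the lower bounds against low degree polynomials in [Wei22, BH21] are evidence for (a). For $MAXLIN$ we can derive (a) from an established assumption, the exponential hardness of learning parity with noise [BFKL93] from linearly many samples.

**Notation:** $h$ is the binary entropy function. Fix $0<\lambda<1$ and $0<\tau<1/2$ with $h(\tau)<1-\lambda$, and let $n=\lfloor\lambda m\rfloor$. Let $A\in GF(2)^{m\times n}$ and $x\in GF(2)^n$ be uniform, and let $e$ have independent bits that equal 1 with probability $\tau$. *Decoding at rate $\lambda$ is exponentially hard* if, for some such $\tau$, some $c_0>0$ and all large $m$, no circuit of size $2^{c_0m}$ recovers $x$ from $(A,Ax+e)$ with probability $2^{-c_0m}$ or more.

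**Theorem 4** *If decoding at rate $\lambda$ is exponentially hard, then random $MAXLIN$ with $m$ equations in $\lfloor\lambda m\rfloor$ unknowns satisfies condition (b) of Theorem 3.*

**Proof:** Write the instance as $Ax=y$ with $A$ and $y$ uniform. Define $\tau_0\in(\tau,1/2)$ by $h(\tau_0)=1-\lambda$. As $x$ varies, the vectors $Ax+y$ are uniform and pairwise independent. By the inequalities of Markov and Chebyshev, an optimal assignment violates $(\tau_0\pm o(1))m$ equations with probability $1-o(1)$.

Suppose that (a) fails, and let $c>0$ be small. For infinitely many $m$ there is a circuit $C$ of size at most $2^{cm}$ whose output, with probability at least $1/2$, violates between $(\tau_0-2c)m$ and $(\tau_0+2c)m$ equations. Some number $k$ in this range occurs with probability at least $1/(2m+2)$. Let $\theta=k/m$. For small $c$ we have $\tau<\theta<1/2$.

Given $(A,Ax+e)$, add independent noise to raise the noise rate to $\theta$, and apply $C$. Consider a pair $(A,y)$ on which the output of $C$ violates exactly $k$ equations. The probability that this pair arises with $x=C(A,y)$ is $\Pr[A]\,2^{-n}\theta^k(1-\theta)^{m-k}$. Summing over these pairs, we recover $x$ with probability at least
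$$\frac{2^{m-n}\,2^{-mh(\theta)}}{2m+2}\ \ge\ \frac{2^{-m(h(\theta)-h(\tau_0))}}{2m+2}.$$
The added noise can be fixed by averaging. For small enough $c$ this contradicts the hardness of decoding. Hence (a) holds, and Theorem 3 gives (b). ∎

We turn to $MAXCLIQUE$ on the uniform random graph $G(n,1/2)$. With probability $1-o(1)$, the largest clique has between $(2-o(1))\log n$ and $2\log n$ vertices, and the greedy algorithm finds a clique with $(1-o(1))\log n$ vertices [GM75]. Karp [Kar76] asked whether an efficient algorithm can do better by a constant factor.

**Definition 4** Karp's problem is hard *if, for every $\epsilon>0$, every probabilistic polynomial time algorithm and all large $n$, the algorithm finds a clique of size at least $(1+\epsilon)\log n$ in $G(n,1/2)$ with probability less than $1/2$.*

By Lemma 4 in the appendix, this probability is then $n^{-\omega(1)}$.

Theorem 2 gives nothing here, since the range of values is only logarithmic. Instead we plant the teacher's cliques in the graph. The use of planting to transfer the hardness of Karp's problem is due to Juels and Peinado [JP00]. Our difficulty is that the student is shown the planted cliques and may build on parts of them.

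**Notation:** Fix a rational $0<\eta<1/2$. Let $k_0=\lceil(1+\eta)\log n\rceil$ and $k_1=\lfloor(2-\eta)\log n\rfloor$. For $k_0\le k\le k_1+1$, let $D_k$ be the following distribution of $(G,K_{k_0},\dots,K_{k-1})$. Each $K_j$ is an independent uniform set of $j$ vertices, and $G$ is obtained from $G(n,1/2)$ by making each $K_j$ a clique.

**Lemma 2** *Assume that Karp's problem is hard, and let $A$ be a probabilistic polynomial time algorithm. For all large $n$ and all $k_0\le k\le k_1+1$, the probability that $A$, given a sample of $D_k$, outputs a $k$-clique of $G$ is at most $n^{-\eta/5}$.*

**Proof:** There are at most $\log n$ planted sets, and their union $W$ has at most $2\log^2n$ vertices. They are pairwise disjoint except with probability $n^{-1+o(1)}$. Fix disjoint planted sets.

Let $U\subseteq W$ have $u$ vertices. Call a planted set containing the most vertices of $U$ its *main set*, and let $a$ be the number of vertices of $U$ outside the main set. For each vertex of $U$, at least $a$ vertices of $U$ lie in other planted sets. So $U$ contains at least $ua/2$ unplanted pairs. We now bound the probabilities of three bad events.

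*(i) More than $n^4$ subsets of $W$ are cliques.* Since $u\ge a$, the expected number of such cliques is at most
$$1+\log n\cdot n^2\sum_{a\le|W|}|W|^a2^{-a^2/2}=n^{2+o(1)} .$$
So this event has probability at most $n^{-2+o(1)}$.

*(ii) Some $U\subseteq W$ with $u<(1-\eta/2)\log n$ vertices has more than $2n/2^u$ common neighbours outside $W$.* Here $n/2^u\ge n^{\eta/2}$. By the Chernoff bound, the probability is at most $2^{|W|}\exp(-n^{\eta/2}/3)$.

*(iii) Some $k$-clique $Q$ has $u\ge(1-\eta/2)\log n$ vertices in $W$.* Define $a$ for $U=Q\cap W$, and let $b=k-u$. The main set has fewer than $k$ vertices, and $k-a-b$ of them are in $Q$. So $a+b\ge1$, and $Q$ omits fewer than $a+b$ vertices of the main set. For given $a$ and $b$, there are thus at most $\log n\cdot k^{a+b}|W|^an^b$ choices of $Q$. Each has at least
$$\frac{ua}2+ub+\binom b2=\frac{ua}2+\frac{b(u+k-1)}2$$
unplanted pairs. We have $u\ge\frac12\log n$ and $u+k\ge(2+\eta/2)\log n$. The probability of the event is therefore at most
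$$\log n\sum_{a+b\ge1}\big(k|W|n^{-1/4}\big)^a\big(\sqrt2\,k\,n^{-\eta/4}\big)^b\ \le\ n^{-\eta/4+o(1)} .$$

Suppose that the lemma fails for infinitely many $n$, each with some $k$. For each large such $n$ there is then a $u<(1-\eta/2)\log n$ for which the following event $\mathcal E$ has probability at least $1/n$: the planted sets are disjoint, no bad event occurs, and $A$ outputs a $k$-clique $Q$ with $|Q\cap W|=u$.

Let $N=\lfloor2n/2^u\rfloor\ge n^{\eta/2}$. Given a graph $H$ drawn from $G(N,1/2)$, do the following.

- Sample the planted sets, and all edges with an endpoint in $W$, as in $D_k$.
- List the cliques contained in $W$, including the empty one, by backtracking. Stop after $n^4$ of them. Choose a uniform index in $\{1,\dots,n^4\}$, and let $U$ be the clique with this index, if there is one.
- If $U$ exists and has $N'\le N$ common neighbours outside $W$, copy onto them the subgraph of $H$ induced by its first $N'$ vertices.
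- Sample all remaining pairs uniformly, and run $A$.

Whatever happens in the first two steps, the pairs outside $W$ are independent and uniform. So the input of $A$ has distribution $D_k$ and is independent of the index. With probability at least $n^{-5}$, the event $\mathcal E$ occurs and $U=Q\cap W$. In that case $Q\setminus W$ is a copy of a clique of $H$, of size
$$k-u\ \ge\ \log N-1+\eta\log n\ \ge\ (1+\eta/2)\log N .$$
Since $n\le N^{2/\eta}$, a single polynomial time algorithm can try all triples $(n,k,u)$ and return the largest clique of $H$ that it finds. It succeeds with probability at least $N^{-10/\eta}$ for infinitely many $N$. This contradicts Lemma 4. ∎

**Theorem 5** *Assume that Karp's problem is hard. For every rational $0<\eta<1/2$ there is a randomized teacher with the following property. Against any probabilistic polynomial time student on $G(n,1/2)$, with probability $1-o(1)$, the teacher gives successive counterexamples of sizes $k_0,k_0+1,\dots,k_1$.*

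**Proof:** First consider planting one uniform set of $j\le k_1$ vertices, without revealing it. Let $\Lambda$ be the density of the resulting graph with respect to $G(n,1/2)$. For independent uniform $j$-sets $K,K'$,
$$E[\Lambda^2]=E\Big[2^{\binom{|K\cap K'|}2}\Big]\le1+\sum_{i=2}^j\Big(\frac{j^2}{n}\Big)^i2^{i(i-1)/2}\le1+\sum_{i\ge2}\big(j^2n^{-\eta/2}\big)^i .$$
So the statistical distance, which is at most $\frac12\sqrt{E[\Lambda^2]-1}$, is at most $n^{-\eta/2+o(1)}$.

Applying the same planting to two distributions does not increase their distance. By the triangle inequality, planting up to $\log n$ unrevealed sets moves $G(n,1/2)$ by at most some $\beta=n^{-\eta/2+o(1)}$. Write $D=D_{k_1+1}$. It follows that under $D$:

- the graph $G$ is within distance $\beta$ of $G(n,1/2)$;
- for each $k$, the tuple $(G,K_{k_0},\dots,K_{k-1})$ is within distance $\beta$ of $D_k$.

For the second statement, plant $K_k,\dots,K_{k_1}$ first.

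Given $G$, the teacher samples $K_{k_0},\dots,K_{k_1}$ from their conditional distribution under $D$. He offers them in this order for as long as they are legal. After that, or if $G$ is impossible under $D$, he plays arbitrarily. When $G$ is drawn from $G(n,1/2)$, the graph and the sets together are within distance $\beta$ of $D$.

The teacher is interrupted only if, for some $k\le k_1$, the student has seen just $K_{k_0},\dots,K_{k-1}$ and proposes a clique with at least $k$ vertices. By Lemma 2, this has probability at most $\beta+(\beta+n^{-\eta/5})\log n=o(1)$. ∎

So throughout this range the student typically never gains even one vertex by herself.

**Corollary 3** *On $G(n,1/2)$, some polynomial time student finds a maximum clique with $(1+o(1))\log n$ counterexamples, with probability $1-o(1)$. If Karp's problem is hard, then for every $\epsilon>0$ there is a teacher against whom every probabilistic polynomial time student needs more than $(1-\epsilon)\log n$ counterexamples, with probability $1-o(1)$. If Karp's problem is not hard, this lower bound is false.*

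**Proof:** For the upper bound, start from the greedy clique and follow the trivial strategy. The lower bound is Theorem 5 with $\eta<\epsilon/2$. If Karp's problem is not hard, then for some $\epsilon>0$ and infinitely many $n$, the student can start from $(1+\epsilon)\log n$ vertices with probability at least $1/2$. The trivial strategy then uses at most $(1-\epsilon)\log n$ counterexamples with probability at least $1/2-o(1)$. ∎

## 5 Students with Coins

Theorem 5 already allows the student to toss coins. We now extend Theorems 2 and 3 in the same direction. Theorem 1 tolerates an inverse polynomial probability of success, and here the probability may be exponentially small.

**Definition 5** *A* probabilistic student *has an additional input of random bits, which the teacher does not see. She* reaches $V$ on $g$ with probability $\pi$ *if, against every teacher, the probability that one of her proposals has value at least $V(g)$ is at least $\pi$.*

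The next lemma fixes the coins in the manner of Adleman [Adl78]. The point is that one counterexample can serve many copies of the student at once.

**Lemma 3** *Let $\pi>0$, and let $S$ be a probabilistic student with $t$ counterexamples that reaches $V$ with probability $\pi$ on every $g\in\mathcal G$. Let the problem and $S$ have size at most $s$. Then some deterministic student of size $\mathrm{poly}(s)/\pi$ with $t$ counterexamples reaches $V$ on every $g\in\mathcal G$.*

**Proof:** Fix $g\in\mathcal G$ and a list $Y$ of $t$ solutions. Say that $(g,Y)$ *defeats* a coin string if, with these coins, $Y$ is a legal sequence of counterexamples and no proposal has value at least $V(g)$. One possible teacher plays $Y$ for as long as it is legal. Hence $(g,Y)$ defeats at most a $1-\pi$ fraction of the coin strings.

There are at most $2^{(t+1)s}$ pairs $(g,Y)$. Choose $J=\lceil(t+1)s/\pi\rceil$ coin strings at random. Since $2^{(t+1)s}(1-\pi)^J<1$, there is a choice for which no pair defeats all $J$ strings.

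The new student runs $J$ copies of $S$ with these strings. She proposes the best of their proposals, and passes each counterexample to all of them. It is legal for every copy. If she received $t$ counterexamples and no proposal had value at least $V(g)$, the list would defeat all $J$ strings. If the teacher stops earlier, her proposal is optimal, and $\mathrm{opt}(g)\ge V(g)$ because $\pi>0$. ∎

**Theorem 6** *Theorem 2 holds for probabilistic students that reach $V$ with probability $\pi$ on each instance of $\mathcal G$, with $\mathrm{poly}(s/\pi)$ in place of $\mathrm{poly}(s)$.*

*Moreover, for a family as in Theorem 3 that satisfies (a), there is $c>0$ such that the following holds for all large $m$. For every probabilistic student of size at most $2^{cm}$ with $\lfloor cm\rfloor$ counterexamples, there is a set of instances of probability at least $c$ on each of which some teacher holds her chance of finding an optimum below $2^{-cm}$.*

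**Proof:** The first statement is Lemma 3 followed by Theorem 2. For the second, Lemma 3 with $\pi=2^{-cm}$ turns a student that violates it into a deterministic student of size $2^{O(cm)}$. This student uses $\lfloor cm\rfloor$ counterexamples and fails on a set of probability less than $c$. For small $c$, that contradicts condition (b) of Theorem 3. ∎

## 6 Conclusion

For problems with independent coordinates and sensitivity 1, a sublinear number of counterexamples raises the value attainable by subexponential circuits by only $o(m)$. This needs no assumption. Where near-optimal solutions are exponentially hard to find, a teacher can therefore force linearly many counterexamples. For cliques in $G(n,1/2)$, the greedy algorithm followed by the trivial strategy is asymptotically optimal exactly when Karp's problem is hard.

Several questions remain. We do not know whether the factor $2^{O(t)}$ in Theorem 2 can be made polynomial in $t$. That would give linear lower bounds from hardness against polynomial size circuits alone. We also do not know whether $t^2$ can be replaced by $t$ in Corollary 2. Finally, [RCR90] asks for problems that need superpolynomially many counterexamples. Our method does not reach that range, since Lemma 1 is no better than exhaustive search once $t$ exceeds the length of a solution.

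## Appendix

We amplify the probability of finding a large clique by passing to random induced subgraphs. Hirahara and Shimizu [HS23] use a related random embedding for the planted clique problem.

**Lemma 4** *If Karp's problem is hard, then for every $\epsilon>0$, every probabilistic polynomial time algorithm finds a clique of size at least $(1+\epsilon)\log N$ in $G(N,1/2)$ with probability $N^{-\omega(1)}$.*

We need the hypercontractive inequality [OD14, Chapter 9].

**Fact 1:** For $f:\{0,1\}^d\to\mathbb R$ and $1\le q\le2$, under the uniform distribution,
$$\sum_F(q-1)^{|F|}\hat f(F)^2\ \le\ \big(E|f|^q\big)^{2/q}.$$

**Proof of Lemma 4:** Suppose that an algorithm $A$ succeeds with probability $\mu\ge N^{-c}$, for a fixed integer $c$ and infinitely many $N$. Let $f(H)\in[0,1]$ be its probability of success on the graph $H$. The Fourier coefficients of $f$ are indexed by sets $F$ of edges. Let $v(F)$ be the number of vertices that $F$ touches.

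Let $B=\lfloor N^{\epsilon/2}\rfloor$ and $n=NB$. Divide the vertices of an $n$-vertex graph $G$ into $N$ groups of size $B$. A *transversal* picks one vertex from each group. Let $\phi(G)$ be the average of $f$ over the subgraphs induced by transversals. For $G$ drawn from $G(n,1/2)$ we have $E[\phi]=\mu$.

Each $F$ has $B^{v(F)}$ placements in $G$, and each placement receives the coefficient $\hat f(F)B^{-v(F)}$ in $\phi$. All these placements are distinct sets of edges. Hence
$$\mathrm{Var}[\phi]=\sum_{F\ne\emptyset}\hat f(F)^2B^{-v(F)} .$$

Choose a constant $T$ with $B^{-\sqrt T}=o(N^{-2c})$. If $|F|>T$ then $v(F)>\sqrt T$. Since $\sum_F\hat f(F)^2\le1$, these terms contribute $o(\mu^2)$.

For the other terms, apply Fact 1 with $q=1+1/\log N$. As $E|f|^q\le\mu$ and $\mu^{2/q}\le\mu^{2-2/\log N}\le4^c\mu^2$, we obtain
$$\sum_{|F|\le T}\hat f(F)^2\le4^c\mu^2(\log N)^T .$$
These terms contribute at most $4^c\mu^2(\log N)^T/B=o(\mu^2)$ to the variance.

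By Chebyshev's inequality, $\phi(G)\ge\mu/2$ with probability $1-o(1)$. Running $A$ on $N^{c+1}$ random transversals therefore finds, with probability $1-o(1)$, a clique of size at least
$$(1+\epsilon)\log N\ \ge\ \frac{1+\epsilon}{1+\epsilon/2}\,\log n .$$
An algorithm that tries every divisor $N$ of $n$ does this for infinitely many $n$. So Karp's problem is not hard. ∎
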